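# Non-Orthonormal versus Orthonormal Symplectic Bases for Randomly Oriented Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symplectic model order reduction requires a symplectic basis, which is usually computed from snapshots. The Complex SVD gives the best orthonormal basis of this kind. The non-orthonormal SVD-like basis of Buchfink, Bhatt and Haasdonk performs better in experiments. We ask whether its success depends on the singular values of the snapshot matrix. To separate their influence from that of the singular vectors, we fix arbitrary singular values and draw the left singular vectors uniformly at random. For every $\varepsilon>0$ and $k\ge k_0(\varepsilon)$, we prove that, with probability at least $1-\varepsilon$, the SVD-like basis with $\lceil(1+\varepsilon)k\rceil$ pairs of columns has at most $1+\varepsilon$ times the projection error of the best orthonormal symplectic basis with $k$ pairs. The threshold $k_0$ depends neither on the dimension nor on the singular values. The proof rests on an exact inequality between the sum and the product of two free random variables. In the same model, if the dimension is large compared to $k$, the SVD-like basis doubles the convergence exponent of the Complex SVD for exponentially decaying singular values. Without the random orientation, the comparison fails.

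## 1 Introduction

Reduced models of Hamiltonian systems should again be Hamiltonian. Symplectic model order reduction achieves this by projecting with a symplectic basis [2]. The Proper Symplectic Decomposition (PSD) asks for the symplectic basis that minimizes the projection error of a snapshot matrix. In contrast to the Proper Orthogonal Decomposition (POD), it has no known closed-form solution.

Buchfink, Bhatt and Haasdonk [1] proved that the Complex SVD of [2] solves the PSD among orthonormal symplectic bases. They also introduced a non-orthonormal basis, built from Xu's SVD-like decomposition [3], whose error is a sum of squared *weighted symplectic singular values*. For an elastic beam, they observed that these weights decay exponentially, as the singular values do, and that the new basis outperforms the Complex SVD.

To our knowledge, neither observation has been explained by a general theorem. The survey [4] supports the advantage mainly by numerical evidence. Optimal bases are known for a special class of linear systems [5]. The bounds in [6] compare a randomized Complex SVD with the exact one, and so remain within the orthonormal class.

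The present paper asks for which singular values the SVD-like basis is typically as good as the best orthonormal one. Here "typically" means that the left singular vectors are Haar distributed. Up to arbitrarily small relative losses, the answer is *for all singular values*. Let $e_{\rm s}(k)$ and $e_{\rm c}(k)$ be the errors of the SVD-like basis and of the Complex SVD with $2k$ columns. Proposition 10 states that
$$
\mathbb P\Big[\,e_{\rm s}\big(\lceil(1+\varepsilon)k\rceil\big)\le(1+\varepsilon)\,e_{\rm c}(k)\Big]\ge 1-\varepsilon\qquad\text{for } k\ge k_0(\varepsilon),
$$
uniformly in the dimension and the singular values. In the same model, Proposition 3 bounds $e_{\rm s}$ by the POD error, which shows that the weights inherit the decay of the singular values.

Several tools come from random matrix theory. Symplectic eigenvalues of a random covariance matrix are described by a free multiplicative convolution in [7]. Eigenvector overlaps similar to our weights are computed in [11]. We use analytic subordination [8, 9] and the orthogonal Weingarten calculus [10], and Proposition 3 adapts the oversampling argument of [12]. The main new ingredient is Proposition 4, which joins the additive and the multiplicative subordination equations by a path along which the difference of the two errors accumulates with a fixed sign.

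Section 2 introduces the errors and the random model. Sections 3 and 4 compare the SVD-like basis with the POD and with the Complex SVD. Section 5 evaluates two decay laws, and Section 6 concludes.

## 2 Symplectic bases for randomly oriented snapshots

Throughout, $N=2n$ and $J=J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 Projection errors

A matrix $V\in\mathbb R^{N\times 2k}$ is symplectic if $V^TJV=J_{2k}$. Its projection error on a snapshot matrix $X\in\mathbb R^{N\times n_s}$ is $\|(I-VV^+)X\|_F^2$, where $V^+=J_{2k}^TV^TJ$. We write
$$
XX^T=U\Lambda U^T,\qquad \Sigma=\Lambda^{1/2},\qquad \Omega=U^TJU,\qquad K=\Sigma\Omega\Sigma,
$$
with $U$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_N)$. The POD error with $r$ columns is $e_{\rm POD}(r)=\sum_{j>r}\lambda_j$.

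The eigenvalues of $\Lambda+\Omega^T\Lambda\Omega$ occur in equal pairs, with values $c_1\ge\dots\ge c_n$. By [1, Sections 3.1 and 3.3], the Complex SVD attains the smallest error of an orthonormal symplectic basis with $2k$ columns, and this error is
$$
e_{\rm c}(k)=\sum_{j>k}c_j\le e_{\rm POD}(k). \tag{1}
$$

The SVD-like decomposition [3] provides a symplectic matrix $[s_1,\dots,s_N]$, numbers $\sigma_1,\dots,\sigma_p>0$, and an orthonormal basis of $\mathbb R^{n_s}$. This basis consists of vectors in $\ker X$ and of $v_1,\dots,v_{p+q},v_1',\dots,v_p'$, where $p+q\le n$ and
$$
Xv_i=\sigma_is_i,\quad Xv_i'=\sigma_is_{n+i}\quad(i\le p),\qquad Xv_i=s_i\quad(p<i\le p+q).
$$

**Definition 1** (SVD-like basis [1]). Set $w_i^2=|Xv_i|^2+|Xv_i'|^2$ for $i\le p$, $w_i^2=|Xv_i|^2$ for $p<i\le p+q$, and $w_i=0$ for $p+q<i\le n$. The SVD-like basis consists of the $k$ pairs $(s_i,s_{n+i})$ with the largest weights.

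Its error $e_{\rm s}(k)$ is the sum of the neglected $w_i^2$ [1, Section 3.2]. The decomposition need not be unique. Our bounds hold for all choices simultaneously, so $e_{\rm s}$ may be read as the supremum over them. For $k\ge n$, both errors are zero.

Put $x_i=\sigma_i^4$ for $i\le p$ and $x_i=0$ otherwise, and define
$$
\mathcal N=\sum_{i\le n}\delta_{x_i},\qquad \mathcal E=\sum_{i\le n}w_i^2\,\delta_{x_i}.
$$
The vectors $v_i,v_i'$ are eigenvectors of $-(X^TJX)^2$ with eigenvalue $x_i$. Hence
$$
\int f\,d\mathcal N=\tfrac12\operatorname{tr}f(K^TK),\qquad \int f\,d\mathcal E=\operatorname{tr}\big(\Lambda f(K^TK)\big). \tag{2}
$$

We compare the errors through the truncated sums
$$
T_{\rm c}(t)=\sum_j\min(c_j,t),\qquad T_{\rm s}(t)=\sum_i\min(w_i^2,t).
$$
For both methods and all $k$ and $t\geq0$,
$$
T(t)\le e(k)+kt. \tag{3}
$$
Equality holds if $t$ is the $(k+1)$-st largest of the $c_j$ or $w_i^2$, respectively. Moreover, every $\chi:[0,\infty)\to[0,1]$ satisfies
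$$
T_{\rm s}(1)\le\int\chi\,d\mathcal N+\int(1-\chi)\,d\mathcal E. \tag{4}
$$

The singular values alone do not control $e_{\rm s}$.

**Proposition 1** (An unfavourable orientation). *Let $\Lambda$ have rank $2p\le n$. There is a snapshot matrix with these squared singular values for which $e_{\rm s}(k)=(1-k/p)\operatorname{tr}\Lambda$ for all $k\le p$.*

*Proof.* Let $\Sigma_1$ be the invertible block of $\Sigma$. By the Schur–Horn theorem, $Q^T\Sigma_1^2Q$ has constant diagonal for some orthogonal $Q$. Set
$$
K_1=\eta\,Q\operatorname{diag}(J_2,2J_2,\dots,pJ_2)Q^T,\qquad \Omega_1=\Sigma_1^{-1}K_1\Sigma_1^{-1}.
$$
For small $\eta>0$, we can write $I+\mathrm i\Omega_1=Z^*Z$ with $Z\in\mathbb C^{n\times2p}$. Stacking $\operatorname{Re}Z$ on $\operatorname{Im}Z$ gives a matrix $U_1$ with $U_1^TU_1=I$ and $U_1^TJU_1=\Omega_1$. For $X=U_1\Sigma_1$, we have $X^TJX=K_1$. The planes $\operatorname{span}(v_i,v_i')$ are therefore spanned by consecutive pairs of columns of $Q$, and all $p$ weights agree. $\square$

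By (1), the Complex SVD is arbitrarily much better on these matrices if the $\lambda_j$ decay fast enough.

### 2.2 Random orientation

**Definition 2** (Randomly oriented snapshots). We call $X$ randomly oriented if $X=OX_0$, where $X_0$ is deterministic and $O$ is Haar distributed on $O(N)$.

We assume this from now on. Thus $\Lambda$ is arbitrary and deterministic, and $\Omega$ is uniformly distributed on the skew-symmetric orthogonal matrices. The next statement combines two standard devices: comparison with a Gaussian matrix through its polar decomposition [13], and a net argument [14].

**Proposition 2** (Weighted blocks of $\Omega$). *Let $A,B$ be diagonal with entries in $[0,1]$.*

*(i) If $\rho\ge\max(1,\|A\|_F^2,\|B\|_F^2)$, then $\|A\Omega B\|\le C\sqrt{\rho/N}$ with probability at least $1-2e^{-\rho}$.*

*(ii) Let $r\in\mathbb N$, $m\in[2,r]$ and $\|A\|_F^2\ge r+m$. With probability at least $1-Ce^{-r}$, all $v$ supported on the first $r$ coordinates satisfy $|A\Omega v|\ge C^{-r/m}\sqrt{r/N}\,|v|$.*

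*Proof.* (i) Let $G$ have independent standard Gaussian entries. We realize $\Omega$ as the polar factor of $\Gamma=G-G^T$. The matrix $\mathbb E[\Gamma\mid\Omega]$ is skew-symmetric and commutes with the stabilizer $U(n)$ of $\Omega$. It thus equals $\alpha\Omega$ with $\alpha=\mathbb E\|\Gamma\|_*/N\ge\sqrt N/C$.

Jensen's inequality and the bound $\mathbb E\|AGB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$ from [12, Proposition 10.1] give $\mathbb E\|A\Omega B\|\le C\sqrt{\rho/N}$. The function $U\mapsto\|AU^TJUB\|$ is 2-Lipschitz. It is invariant under a sign change of a column, so we may take $U\in SO(N)$. There, a deviation by $s$ from the mean has probability at most $2e^{-Ns^2/C}$ [15]. This proves (i).

(ii) After shrinking $A$, we assume $\|A\|_F^2=r+m$. For a fixed unit vector $v$, the vector $\Omega v$ has the law of $g/|g|$ with $g$ standard Gaussian in $v^\perp$. The length $|g|$ is independent of the direction, and $\mathbb P[|g|^2\le2N]\ge1/2$. The compression of $A^2$ to $v^\perp$ has eigenvalues $\alpha_i\in[0,1]$ with sum at least $r+m-1$. For $0<\eta<1$, the exponential Markov inequality and $1+\alpha s\ge s^\alpha$ give
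$$
\mathbb P\Big[|A\Omega v|\le2\eta\sqrt{r/N}\Big]\le2\,\mathbb P\big[|Ag|^2\le8\eta^2r\big]\le2e^{4r}\prod_i(1+\alpha_i\eta^{-2})^{-1/2}\le2e^{4r}\eta^{r+m-1}.
$$
By (i), excluding this event on a net of $(C/\eta)^r$ points yields the lower bound $\eta\sqrt{r/N}$ on the whole unit sphere of $\mathbb R^r$. The union bound is $C^r\eta^{m/2}$, which equals $e^{-r}$ for $\eta=(eC)^{-2r/m}$. $\square$

## 3 Comparison with the POD

By the Eckart–Young theorem, $e_{\rm s}(k)\ge e_{\rm POD}(2k)$. A random orientation yields a converse with slight oversampling.

**Proposition 3** (Inheritance of the decay). *Let $2\le m\le r$ be integers, $2k\ge r+2m$ and $0<\eta<1$. For randomly oriented snapshots, with probability at least $1-\eta-Ce^{-r}$,*
$$
e_{\rm s}(k)\le\eta^{-1}C^{r/m}\,e_{\rm POD}(r).
$$

*Proof.* We may assume $k<n$, so that $N>r+2m$. Put $\rho=r+m$. The leading even-order blocks of $\Omega$ are almost surely invertible, since their Pfaffians are nonzero analytic functions on both components of $O(N)$. Hence $q\le1$, and $e_{\rm s}(k)=0$ if $\operatorname{rank}X<\rho$.

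Otherwise, choose $\tau>0$ with $\sum_j\min(1,\lambda_j/\tau)=\rho$. Then $\lambda_{\rho+1}<\tau$ and
$$
\tau\le e_{\rm POD}(r)/m,\qquad e_{\rm POD}(\rho)\le\tau\rho. \tag{5}
$$
Let $A=\min(I,\Sigma/\sqrt\tau)$, so that $A=B\Sigma$ with $\|B\|\le\tau^{-1/2}$. We work on the event that Proposition 2(ii) holds for $A$ and for the projection onto the first $\rho$ coordinates. Denote its lower bound by $\kappa=C^{-r/m}\sqrt{r/N}$.

Selecting the $\min(k,p)$ pairs with the largest $x_i$ cannot give a smaller error than selecting by weight. Thus $e_{\rm s}(k)\le\|\Sigma\Pi\|_F^2$ for an orthogonal projection $\Pi$ such that $\|K\Pi\|_F$ is the distance from $K$ to the matrices of rank at most $2k$. Split $\Sigma=\Sigma_h+\Sigma_l$ into its first $r$ entries and the rest. From $BK\Pi=A\Omega\Sigma_h\Pi+A\Omega\Sigma_l\Pi$, we obtain
$$
e_{\rm s}(k)\le e_{\rm POD}(r)+2\kappa^{-2}\Big(\tau^{-1}\|K\Pi\|_F^2+\|A\Omega\Sigma_l\|_F^2\Big). \tag{6}
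$$
Since $\mathbb E\Omega_{ij}^2\le1/(N-1)$, the last squared norm has expectation at most $\rho\,e_{\rm POD}(r)/(N-1)$.

To bound $K\Pi$, partition $\Omega$ and $\Sigma$ after index $\rho$. Let $M$ be the pseudoinverse of $\Omega_{11}$ after its singular values below $\kappa$ have been set to zero, and put $Z=\Omega_{22}-\Omega_{21}M\Omega_{12}$. On our event, $r'=\operatorname{rank}M\ge r$. Taking the Schur complement of the retained part of $\Omega_{11}$ shows that
$$
\operatorname{rank}\big(\Omega-\operatorname{diag}(0,Z)\big)\le r'+2(\rho-r')\le2k.
$$
Therefore $\|K\Pi\|_F\le\|\Sigma_{22}Z\Sigma_{22}\|_F$.

We always have $\|Z\|_F\le\sqrt N+\sqrt\rho/\kappa\le C^{r/m}\sqrt N$. The matrix $Z$ is skew-symmetric, and its law is invariant under orthogonal conjugation. With (5) and $N-\rho-1\ge Nm/(4r)$, this gives
$$
\mathbb E\|\Sigma_{22}Z\Sigma_{22}\|_F^2\le\frac{C^{r/m}N\,e_{\rm POD}(\rho)^2}{(N-\rho)(N-\rho-1)}\le C^{r/m}\frac{\tau^2r^2}{N}.
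$$
We apply Markov's inequality to both expectations, insert the results in (6), and use (5) once more. $\square$

## 4 Comparison with the Complex SVD

The constant in Proposition 3 is too large for a comparison with $e_{\rm c}$ when the decay is slow. We first prove an exact inequality in a limit model and then transfer it to matrices.

### 4.1 The free model

**Definition 3** (Free model). Let $\mu$ be a finitely supported probability measure on $[0,\infty)$. Let $a_1,a_2$ be free with law $\mu$ with respect to a trace $\varphi$, and put $P=a_1^{1/2}a_2a_1^{1/2}$. We denote the laws of $a_1+a_2$ and $P$ by $\bar{\mathcal C}$ and $\bar{\mathcal N}$. In analogy with (2), we define $\int f\,d\bar{\mathcal E}=2\varphi(a_1f(P))$.

In this subsection, $\mu$ is supported in $(0,\infty)$. Write $G_\mu(\zeta)=\int(\zeta-a)^{-1}d\mu(a)$, $F=1/G_\mu$ and $h(\zeta)=\zeta-F(\zeta)$. The zeros of $F$ are the atoms of $\mu$. The rational function $h$ is bounded at infinity and has simple positive poles with positive residues. Since also $h(0)>0$, we have
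$$
h(\zeta)=\int\frac{\zeta}{\zeta-b}\,d\nu(b) \tag{7}
$$
for a finitely supported positive measure $\nu$ on $[0,\infty)$.

Set $u(\zeta)=\zeta+h(\zeta)$ and $v(\zeta)=\zeta h(\zeta)$. For two equal laws, the subordination theorems [8, 9] state that $u$ and $v$ have analytic right inverses $\omega_u,\omega_v:\mathbb C^+\to\mathbb C^+$ such that the conditional expectation $E$ onto the algebra of $a_1$ satisfies
$$
E\big[(z-a_1-a_2)^{-1}\big]=(\omega_u(z)-a_1)^{-1},\qquad E\big[z(z-P)^{-1}\big]=\omega_v(z)(\omega_v(z)-a_1)^{-1}.
$$

A point of $\mathbb C^+$ has only one preimage in $\mathbb C^+$ under either map. Indeed, both have the form $\alpha\zeta+\alpha'+\sum_j\alpha_j/(\zeta-b_j)$ with $\alpha,\alpha_j>0$ and $\alpha',b_j$ real. A preimage satisfies $\sum_j\alpha_j|\zeta-b_j|^{-2}<\alpha$. Two distinct preimages would give $\alpha=\sum_j\alpha_j/((\zeta_1-b_j)(\zeta_2-b_j))$, contradicting the Cauchy–Schwarz inequality.

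Taking traces, we find
$$
G_{\bar{\mathcal C}}(u(\zeta))=\frac1F,\qquad G_{\bar{\mathcal N}}(v(\zeta))=\frac1{hF},\qquad G_{\bar{\mathcal E}}(v(\zeta))=\frac2F \tag{8}
$$
whenever $\zeta$ and the respective argument lie in $\mathbb C^+$. For $\tau>0$, define
$$
d(\tau)=\int\frac a{a+\tau}\,d\mu(a),\qquad y(\tau)=\tau h(-\tau)=\frac{\tau^2d(\tau)}{1-d(\tau)}.
$$
By (7), $y$ is an increasing bijection of $(0,\infty)$. Continuing (8) from infinity along the negative axis gives
$$
\int\frac{x}{x+y(\tau)}\,d\bar{\mathcal N}=d(\tau),\qquad\int\frac{y(\tau)}{x+y(\tau)}\,d\bar{\mathcal E}=2\tau d(\tau). \tag{9}
$$

**Proposition 4** (Free comparison inequality). *Let $t>0$, and assume that $u(\zeta_0)=t$ for some $\zeta_0\in\mathbb C^+$. Then there are $R,R'>0$ and $\phi\in(0,\pi/2)$ with*
$$
h(Re^{\mathrm i\phi})=R'e^{-\mathrm i\phi},\qquad R+R'=t\cos\phi, \tag{10}
$$
*such that the cutoff $x_*=RR'$ satisfies*
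$$
t\,\bar{\mathcal N}\big((x_*,\infty)\big)+\bar{\mathcal E}\big([0,x_*]\big)<\int\min(c,t)\,d\bar{\mathcal C}(c). \tag{11}
$$

*Proof.* We construct a path, express both sides of (11) by potentials, and integrate along the path. The hypothesis excludes a point mass, so $\operatorname{Im}h<0$ on $\mathbb C^+$.

*(i) The path.* For $0\le\psi\le\pi/2$, consider
$$
e^{-\mathrm i\psi}\zeta+e^{\mathrm i\psi}h(\zeta)=t\cos\psi. \tag{12}
$$
Clearing denominators gives a polynomial whose leading coefficient never vanishes and whose roots avoid the poles of $h$. We follow a root $\zeta(\psi)$ continuously from $\zeta(0)=\zeta_0$. It is locally given by Puiseux series and is hence absolutely continuous.

Let $\phi>0$ be the first $\psi$ at which the root leaves the open sector $\psi<\arg\zeta<\pi$. At $\psi=\pi/2$, equation (12) reads $F(\zeta)=0$, so that $\zeta>0$. Thus $\phi<\pi/2$. The exit point is not in $(-\infty,0]$, since there the imaginary part of (12) would also force $F=0$. Hence $\zeta_*:=\zeta(\phi)=Re^{\mathrm i\phi}$ with $R>0$. Now (12) and $\operatorname{Im}h<0$ give (10), and so $v(\zeta_*)=x_*$. By construction,
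$$
Y(\psi):=\operatorname{Im}\big(e^{-\mathrm i\psi}\zeta(\psi)\big)>0\qquad(0\le\psi<\phi).
$$

*(ii) The potentials.* On $\mathbb C^+$, define
$$
\Phi_{\rm c}(z)=z+\int(c-t)\log(z-c)\,d\bar{\mathcal C}(c),\qquad\Phi_{\rm s}(z)=\int\log(z-x)\,d(\bar{\mathcal E}-t\bar{\mathcal N})(x).
$$
For large $\zeta\in\mathbb C^+$, put $\Psi_{\rm c}=\Phi_{\rm c}\circ u$ and $\Psi_{\rm s}=\Phi_{\rm s}\circ v$. By (8),
$$
d\Psi_{\rm c}=\frac{\zeta+h-t}{F}\,(d\zeta+dh),\qquad d\Psi_{\rm s}=\frac{2h-t}{hF}\,(h\,d\zeta+\zeta\,dh).
$$
Both forms are holomorphic on $\mathbb C^+$, so $\Psi_{\rm c}$ and $\Psi_{\rm s}$ extend to all of $\mathbb C^+$. Subtraction gives $d\Psi_{\rm s}-d\Psi_{\rm c}=-dF-t\,dh/h$. All these functions have real boundary values at large positive $\zeta$. Therefore
$$
\operatorname{Im}\Psi_{\rm s}=\operatorname{Im}\Psi_{\rm c}-\operatorname{Im}F-t\arg h. \tag{13}
$$

By the identity theorem, $\Phi_{\rm c}=\Psi_{\rm c}\circ\omega_u$ and $\Phi_{\rm s}=\Psi_{\rm s}\circ\omega_v$. The open mapping theorem and uniqueness of preimages show that $\omega_u(z)\to\zeta_0$ as $z\to t$, and that $\omega_v(z)\to\zeta_*$ as $z\to x_*$. In particular, (8) shows that $\bar{\mathcal N}$ and $\bar{\mathcal E}$ have no atom at $x_*$. Hence
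$$
\operatorname{Im}\Psi_{\rm c}(\zeta_0)=\pi\int(c-t)_+\,d\bar{\mathcal C},\qquad\operatorname{Im}\Psi_{\rm s}(\zeta_*)=\pi(\bar{\mathcal E}-t\bar{\mathcal N})\big((x_*,\infty)\big).
$$
The total mass of $\bar{\mathcal E}$ is $\int c\,d\bar{\mathcal C}$. Thus the right side of (11) minus its left side equals $\pi^{-1}\operatorname{Im}(\Psi_{\rm s}(\zeta_*)-\Psi_{\rm c}(\zeta_0))$.

*(iii) Integration.* Put $s=\tan\psi$ and $s_*=\tan\phi$. Equation (12) yields
$$
u-t=\mathrm isF,\qquad\operatorname{Im}F=\frac{ts}{1+s^2}+2Y\cos\psi.
$$
Along the path, $d\Psi_{\rm c}=\mathrm is\,du=-s\,d(sF)$. We integrate by parts and use (13), $\arg h(\zeta_*)=-\phi$ and $Y(\phi)=0$:
$$
\begin{aligned}
\operatorname{Im}\big(\Psi_{\rm s}(\zeta_*)-\Psi_{\rm c}(\zeta_0)\big)
&=-(1+s_*^2)\operatorname{Im}F(\zeta_*)+t\phi+\int_0^{s_*}s\operatorname{Im}F\,ds\\
&=-ts_*+t\phi+t(s_*-\phi)+2\int_0^{s_*}Ys\cos\psi\,ds\\
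&=2\int_0^\phi Y(\psi)\frac{\sin\psi}{\cos^2\psi}\,d\psi>0. \qquad\square
\end{aligned}
$$

To make the transfer uniform, we need information on the position of the cutoff. From now on, we abbreviate $d_1=d(1)$ and $\gamma=y(1)=d_1/(1-d_1)$.

**Proposition 5** (Position of the cutoff). *For $t=1$, the cutoff of Proposition 4 satisfies*
$$
2\sqrt{x_*}\le1,\qquad x_*\le3\gamma,\qquad\tau d(\tau)\le7(\tau+x_*/\gamma)\,d_1\quad\text{for all }\tau>0.
$$

*Proof.* The first bound follows from (10). Let $I_j=\int b^j|\zeta_*-b|^{-2}d\nu(b)$. By (7), $h(\zeta_*)=R^2I_0-\zeta_*I_1$. Comparison with (10) gives $R'=RI_1$ and
$$
\bar b:=\frac{I_1}{I_0}=\frac R{2\cos\phi}=\frac1{2(1+I_1)}.
$$
Consequently, $|\zeta_*-\bar b|=\bar b$ and $x_*=R^2I_1\le2\bar bI_1$. We apply Jensen's inequality to the convex function $|\zeta_*-b|^2/(1+b)$ and the measure $|\zeta_*-b|^{-2}d\nu$:
$$
\gamma=\int\frac{d\nu(b)}{1+b}\ge\frac{I_0\bar b^2}{1+\bar b}\ge\frac23\bar bI_1=\frac{I_1}{3(1+I_1)}.
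$$
This proves the second bound.

The third bound is trivial if $d_1\ge1/7$. Otherwise $\gamma<1/6$, so that $I_1<1$, $\bar b>1/4$ and $I_1\le6\gamma\le7d_1$. Since $|\zeta_*-b|^2\le b^2+R^2$, equation (7) gives
$$
\tau d(\tau)\le h(-\tau)\le\tau I_1+R^2I_0\le6\gamma\tau+4x_*\le 7(\tau+x_*/\gamma)\,d_1.\qquad\square
$$

The hypothesis of Proposition 4 can be arranged by a perturbation, except in a trivial case.

**Proposition 6** (Perturbation). *Every finitely supported probability measure on $[0,\infty)$ is a limit in moments of finitely supported measures on $(0,\infty)$ for each of which either $u(\zeta)=1$ has a root in $\mathbb C^+$, or $\bar{\mathcal C}$ is supported in $[1,\infty)$.*

*Proof.* After a small shift and dilation, $\mu$ is supported in $(0,\infty)\setminus\{1/2\}$ and all roots of $u(\zeta)=1$ are simple. Suppose that they are real. Then $\zeta_0=\omega_u(1+\mathrm i0)$ is a root with $u'(\zeta_0)>0$. Moreover, $F(\zeta_0)=2\zeta_0-1$ is nonzero, because $1/2$ is not an atom.

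If $\zeta_0\le0$, then $u'>0$ on $(-\infty,\zeta_0]$ by concavity. By (8), $G_{\bar{\mathcal C}}$ extends analytically with real values to $(-\infty,1]$. This is the second alternative.

If $\zeta_0>0$, write the equation as $H(\zeta):=G_\mu(\zeta)-(2\zeta-1)^{-1}=0$. We have $H'(\zeta_0)=u'(\zeta_0)/F(\zeta_0)^2>0$. Let $H_\eta$ be the corresponding function for $(1-\eta^2)\mu+\eta^2\delta_{\zeta_0}$. As $\eta\downarrow0$, the function $\eta^{-1}H_\eta(\zeta_0+\eta z)$ tends to $H'(\zeta_0)z+1/z$, which has a zero in $\mathbb C^+$. Hurwitz's theorem gives the first alternative. $\square$

### 4.2 Passage to finite matrices

We consider sequences of pairs $(n,\Lambda)$ and suppress the index. Random $o(\cdot)$ terms are understood in probability. Asymptotic freeness alone gives errors $o(n)$, which is insufficient when $k\ll n$. The following version has the required scale.

**Proposition 7** (Bounded singular values). *Let $\|\Lambda\|$ be bounded, $D=\operatorname{tr}\Lambda\to\infty$ and $\vartheta\asymp D/N$. Take the free model of $\mu=N^{-1}\sum_j\delta_{\lambda_j}$. For every continuous $f$, the quantities*
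$$
\sum_jc_jf(c_j)-n\!\int\! cf(c)\,d\bar{\mathcal C},\qquad\int\frac x\vartheta f\Big(\frac x\vartheta\Big)\,d(\mathcal N-n\bar{\mathcal N}),\qquad\int f\Big(\frac x\vartheta\Big)\,d(\mathcal E-n\bar{\mathcal E})
$$
*are $o(D)$.*

*Proof.* We rescale so that $\|\Lambda\|\le1$. By *replication*, we mean replacing $\Lambda$ by $\Lambda\otimes I_M$ and $N$ by $MN$. As $M\to\infty$, asymptotic freeness [10] shows that normalized traces of words in $(\Lambda,\Omega)$ converge in probability to those of a free pair $(a_1,j)$. Here $j^*=-j=j^{-1}$ and $\varphi(j)=0$. The definition of freeness then shows that $a_2=j^*a_1j$ is free from $a_1$. Thus the replicated matrices converge to the free model.

Let $Z=\operatorname{tr}(\Lambda^{m_1}\Omega\cdots\Lambda^{m_{2s}}\Omega)$ with $m_i\ge1$, and let $\bar Z$ be $N$ times the trace of the same word in $(a_1,j)$. We claim that
$$
\mathbb E(Z-\bar Z)^2=O(D\vartheta^{2s}). \tag{14}
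$$
For $\ell\in\{1,2\}$, the power $Z^\ell$ contains $Q=2s\ell$ factors $\Omega=U^TJU$. By [10, Corollary 3.4 and Theorem 3.13], its expectation is a sum over pairings $\pi,\sigma$ of $2Q$ points, with coefficients
$$
N^{-Q-l(\pi,\sigma)}\big(\operatorname{Moeb}(\pi,\sigma)+O(1/N)\big).
$$
Here $\operatorname{Moeb}$ is independent of $N$, and the metric $l(\pi,\sigma)$ is $Q$ minus the number of loops formed by $\pi$ and $\sigma$.

Let $\pi_0$ and $\sigma_0$ be the pairings defined by the powers of $\Lambda$ and by the factors $J$. Then $l(\pi_0,\sigma_0)=Q-\ell$. Up to sign, each coefficient multiplies $Q-l(\pi_0,\pi)$ traces of positive powers of $\Lambda$ and $Q-l(\sigma,\sigma_0)$ traces of powers of $J$. Odd powers of $J$ have trace zero. A nonzero term therefore has
$$
e:=l(\pi,\sigma)+l(\sigma,\sigma_0)\ge Q/2.
$$
By the triangle inequality, $g:=l(\pi_0,\pi)+e-(Q-\ell)\ge0$. The term is of order $D^{\ell+e-g}N^{-e}=O(D^{\ell-g}\vartheta^{s\ell})$.

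Let $\bar Z_\ell$ be the sum of the terms with $g=0$, with the $O(1/N)$ corrections removed. Then $\mathbb EZ^\ell=\bar Z_\ell+O(D^{\ell-1}\vartheta^{s\ell})$. Replication multiplies $\bar Z_\ell$ by exactly $M^\ell$, so letting $M\to\infty$ gives $\bar Z_\ell=\bar Z^\ell$. Together with $\bar Z=O(D\vartheta^s)$, this proves (14).

By (2) and (14), the proposition holds for polynomials $f$. Proposition 2(i) gives $\|K\|^2=O(\vartheta)$ with probability tending to one. By replication, the same bound holds for the supports of $\bar{\mathcal N}$ and $\bar{\mathcal E}$. In all three cases, $f$ is thus integrated against measures of mass $O(D)$ on a fixed compact interval. The Weierstrass theorem completes the proof. $\square$

The relation $s_i^TJs_{n+i}=1$ implies $w_i^2\ge2\sqrt{x_i}$. By replication and approximation of $\mu$, every free model therefore satisfies
$$
\bar{\mathcal E}\ge2\sqrt x\,\bar{\mathcal N}\qquad\text{as measures.} \tag{15}
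$$

Next, we allow arbitrarily large singular values, provided that enough mass lies below the threshold. We use the notation
$$
r=\#\{j:\lambda_j>1\},\qquad\rho=\sum_j\min(\lambda_j,1)=r+e_{\rm POD}(r).
$$

**Proposition 8** (Unbounded singular values). *Assume $\rho\to\infty$ and $\rho\ge(1+\delta)r$ for a fixed $\delta\in(0,1]$. Let $\mu$ be the empirical law of the numbers $\min(\lambda_j,L)$, where $L\to\infty$ sufficiently slowly. Then $nd_1\asymp\rho$, $\gamma\asymp\rho/N$ and*
$$
T_{\rm c}(1)\ge n\int\min(c,1)\,d\bar{\mathcal C}-o(\rho). \tag{16}
$$
*Moreover, for every $f\in C([0,\infty])$,*
$$
\int f\Big(\frac x\gamma\Big)\frac{x}{x+\gamma}\,d(\mathcal N-n\bar{\mathcal N})=o(\rho),\qquad\int f\Big(\frac x\gamma\Big)\frac{\gamma}{x+\gamma}\,d(\mathcal E-n\bar{\mathcal E})=o(\rho). \tag{17}
$$

*Proof.* For all $L\ge1$, we have $\rho/2\le Nd_1\le\rho$ and $1-d_1\ge(N-r)/(2N)\ge\delta/4$. This gives the two orders of magnitude.

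The functions $f_z(x)=(1+x)/(z+x)$ with rational $z>0$ include the constant one and span a dense subspace of $C([0,\infty])$. It suffices to prove (17) for them. For fixed $L$, Proposition 7 gives (16) and (17) for the truncated matrix $\min(\Lambda,L)$. By a diagonal argument, this persists if $L\to\infty$ slowly. Removing the truncation can only increase $T_{\rm c}(1)$, so (16) follows.

To remove the truncation in (17), fix $z$ and put
$$
y=z\gamma,\qquad A=\min(\Sigma,I),\qquad H=\max(\Lambda,I)^{-1},\qquad M=H+A\Omega A/\sqrt y.
$$
The matrix $\sqrt y(\sqrt y+K)^{-1}=H^{1/2}M^{-1}H^{1/2}$ has symmetric part $y(y+K^TK)^{-1}$. Hence
$$
2\int\frac x{x+y}\,d\mathcal N=N-\operatorname{tr}(HM^{-1}),\qquad\int\frac y{x+y}\,d\mathcal E=\operatorname{tr}(A^2M^{-1}).
$$
Truncation leaves $A$ unchanged and changes $H$ by at most $r/L=o(\rho)$ in nuclear norm. By the resolvent identity, it remains to bound $\|M^{-1}\|$ for both versions of $H$.

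Split a unit vector $v=v_h+v_l$ into its first $r$ coordinates and the rest. Since $v^TMv=v^THv$, we have
$$
|v_l|^2\le|Mv|,\qquad|Hv|^2\le|Mv|.
$$
We apply Proposition 2(i), and Proposition 2(ii) with $r'=\lfloor\rho/(1+\delta)\rfloor\ge r$ and $m=\delta r'$. With probability tending to one, they give
$$
\kappa_1|v_h|\le|A\Omega Av_h|/\sqrt y\le|Mv|+|Hv|+\kappa_2|v_l|
$$
for all $v$, where $\kappa_1,\kappa_2>0$ depend only on $\delta$ and $z$. The last two displays bound $|Mv|$ from below by a positive constant, independently of $L$. $\square$

### 4.3 The uniform comparison

**Proposition 9** (Comparison at one threshold). *For every $\varepsilon\in(0,1)$, there is a constant $M_\varepsilon$ with the following property. For all $n$, $\Lambda$ and $t>0$, there is a deterministic $\bar T\ge0$ such that, with probability at least $1-\varepsilon$,*
$$
T_{\rm c}(t)\ge\bar T\qquad\text{and}\qquad T_{\rm s}(t)\le(1+\varepsilon)\bar T+M_\varepsilon t.
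$$

*Proof.* We scale to $t=1$. Since $\Lambda+\Omega^T\Lambda\Omega\succeq\Lambda$, we always have $T_{\rm c}(1)\ge\rho/2$. Suppose that there is a sequence of counterexamples for constants $M_\varepsilon\to\infty$. After passing to a subsequence, one of three cases occurs.

*(i) The numbers $\rho$ are bounded.* Apply Proposition 3 with both integer parameters equal to a large fixed number exceeding $\sup\rho$. By (3), $T_{\rm s}(1)$ is bounded with probability at least $1-\varepsilon$. Thus $\bar T=0$ eventually works.

*(ii) We have $\rho\to\infty$ and $e_{\rm POD}(r)=o(r)$.* Apply Proposition 3 with $m=\lceil\varepsilon r/4\rceil$, $k=\lceil r/2\rceil+m$ and $\eta=\varepsilon/2$. It gives $T_{\rm s}(1)\le k+o(r)$, so $\bar T=r/2$ eventually works.

*(iii) The hypotheses of Proposition 8 hold.* We show that, along a subsequence,
$$
T_{\rm s}(1)\le n\int\min(c,1)\,d\bar{\mathcal C}+o(\rho). \tag{18}
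$$
In view of (16), the maximum of $\rho/2$ and $n\int\min(c,1)\,d\bar{\mathcal C}-\varepsilon\rho/4$ is then an admissible $\bar T$.

The moments of the free model depend continuously on those of $\mu$. We may thus replace each $\mu$ by a measure from Proposition 6 that is close enough to preserve Proposition 8. If $\bar{\mathcal C}$ is supported in $[1,\infty)$, then (18) follows from $T_{\rm s}(1)\le n$. We therefore assume that Proposition 4 supplies a cutoff $x_*$ for every member of the sequence.

Let $\mathcal N^\sharp$ and $\mathcal E^\sharp$ be the images of $\bar{\mathcal N}/d_1$ and $\bar{\mathcal E}/d_1$ under $x\mapsto x/\gamma$, and set
$$
f(z)=\int\frac x{x+z}\,d\mathcal N^\sharp,\qquad g(z)=\int\frac z{x+z}\,d\mathcal E^\sharp.
$$
At $z=y(\tau)/\gamma$, equation (9) gives $f=d(\tau)/d_1$ and $g=2\tau f$. Hence $f(1)=1$, $g(1)=2$ and
$$
g^2=4zf\,(1+\gamma-\gamma f)\qquad\text{on }\mathbb C\setminus(-\infty,0]. \tag{19}
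$$
We pass to a subsequence along which $\frac x{1+x}\mathcal N^\sharp$ and $\frac1{1+x}\mathcal E^\sharp$ converge weakly on $[0,\infty]$, $\gamma\to\gamma_\infty$ and $x_*/\gamma\to\xi$. By Proposition 5, $\xi\le3$.

For small $\eta>0$, choose a continuous $\chi$ with values in $[0,1]$ that vanishes up to $\xi+\eta$ and equals one from $\xi+2\eta$ on. Combining (4) for $\chi(x/\gamma)$ with (17) and (11) gives
$$
T_{\rm s}(1)\le n\int\min(c,1)\,d\bar{\mathcal C}+nd_1\Delta+o(\rho),\qquad\Delta=\int_{(x_*/\gamma,\infty)}(1-\chi)\,d(\mathcal E^\sharp-\mathcal N^\sharp).
$$
It remains to bound $\limsup\Delta$ by a quantity that tends to zero with $\eta$.

Suppose that $\xi=0$. Choose $\tau$ with $y(\tau)=2\eta\gamma$. Since $y(\tau)\ge\tau^2\gamma$ for $\tau\le1$, we have $\tau\le\sqrt{2\eta}$. Proposition 5 gives the required bound
$$
\Delta\le\mathcal E^\sharp([0,2\eta])\le2g(2\eta)\le28\big(\sqrt{2\eta}+x_*/\gamma\big).
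$$

Suppose that $\xi>0$, and put $I=[\xi-2\eta,\xi+2\eta]$. By (15), the measure $\mathcal R=\mathcal E^\sharp-2\sqrt{\gamma x}\,\mathcal N^\sharp$ is nonnegative. Therefore, eventually,
$$
\Delta\le\mathcal R(I)+\mathcal N^\sharp(I)\,\max_{x\in I}\big(2\sqrt{\gamma x}-1\big)_+.
$$
The limit superior of the second term is $O(\eta)$, because $2\sqrt{\gamma_\infty\xi}\le1$. For the first term, let $\mathcal N_\infty$ and $\mathcal E_\infty$ be the limits of $\mathcal N^\sharp$ and $\mathcal E^\sharp$ on $(0,\infty)$. Identity (19) passes to the limit. Multiplying it by $(z+\xi)^2$ and letting $z\to-\xi$ vertically gives
$$
\mathcal E_\infty(\{\xi\})=2\sqrt{\gamma_\infty\xi}\;\mathcal N_\infty(\{\xi\}).
$$
Thus the limit of $\mathcal R$ has no atom at $\xi$, and $\limsup\mathcal R(I)\to0$ as $\eta\to0$. This proves (18).

Each case contradicts the choice of the sequence. $\square$

We can now prove the main result.

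**Proposition 10** (SVD-like basis versus all orthonormal symplectic bases). *For every $\varepsilon>0$, there is $k_0$ such that the following holds for all $k\ge k_0$, all $n$ and $n_s$, and all $X_0\in\mathbb R^{2n\times n_s}$. If $X=OX_0$ with $O$ Haar distributed on $O(2n)$, then, with probability at least $1-\varepsilon$,*
$$
e_{\rm s}\big(\lceil(1+\varepsilon)k\rceil\big)\le(1+\varepsilon)\,e_{\rm c}(k).
$$

*Proof.* Let $\varepsilon<1$. We prove the statement with $5\varepsilon$ in place of $\varepsilon$. Choose a quantile $\bar e$ with
$$
\mathbb P[e_{\rm c}(k)<\bar e]\le\varepsilon\le\mathbb P[e_{\rm c}(k)\le\bar e],
$$
and fix $b>\bar e$. Let $t_j=(1+\varepsilon)^j\varepsilon b/k$ for $0\le j\le\ell$, where $\ell$ is minimal with $t_\ell\ge b/(\varepsilon k)$. The number $\ell$ depends only on $\varepsilon$.

Apply Proposition 9 at each $t_j$ with $\varepsilon'=\varepsilon/(\ell+2)$, and assume $k\ge M_{\varepsilon'}/\varepsilon$. Since $\varepsilon'<\varepsilon$, the events $T_{\rm c}(t_j)\ge\bar T_j$ and $e_{\rm c}(k)\le\bar e$ intersect. By (3), the deterministic number $\bar T_j$ is thus at most $b+kt_j$. With probability at least $1-\varepsilon$, we obtain
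$$
T_{\rm s}(t_j)\le(1+2\varepsilon)(b+kt_j)\qquad(0\le j\le\ell).
$$
The function $T_{\rm s}(t)$ is nondecreasing, and $T_{\rm s}(t)/t$ is nonincreasing. We use the first property for $t\le t_\ell$ and the second for $t\ge t_\ell$ to get
$$
T_{\rm s}(t)\le(1+5\varepsilon)(b+kt)\qquad\text{for all }t\ge0.
$$
For $k'=\lceil(1+5\varepsilon)k\rceil$, the equality case of (3) gives $e_{\rm s}(k')\le(1+5\varepsilon)b$. We let $b\downarrow\bar e$ and exclude the event $e_{\rm c}(k)<\bar e$. The total failure probability is at most $2\varepsilon$. $\square$

The factor in front of $e_{\rm c}(k)$ cannot be replaced by a constant below one. For $\Lambda=I$, both errors equal $2(n-k)$, and $n/k$ may be arbitrarily large.

## 5 Exponential and algebraic decay

For decaying singular values, the gain can be quantified at equal basis size. We write $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$.

**Corollary 1** (Size of the gain). *Let the snapshots be randomly oriented, with $k\to\infty$ and $n/k\to\infty$. The following statements hold with probability tending to one.*

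*(i) If $\lambda_j=e^{-\alpha j}$ with fixed $\alpha>0$, then $e_{\rm c}(k)=e^{-\alpha k+O(1)}$ and $e_{\rm s}(k)=e^{-2\alpha k+O(\sqrt k)}$.*

*(ii) If $\lambda_j=j^{-\beta}$ with fixed $\beta>1$, and $\theta=1/(2\beta-1)$, then*
$$
\frac{e_{\rm s}(k)}{e_{\rm c}(k)}\le\frac{\beta-1}{2^{\beta-1}}\cdot\frac{\operatorname{sinc}\big(\frac{1-\theta}2\big)\,(\operatorname{sinc}\theta)^{\beta-1}}{\big(\operatorname{sinc}\frac1\beta\big)^{\beta}}+o(1).
$$
*For $\beta=2$, the constant is $27/32$.*

*Proof.* Let $U_j$ consist of the first $j$ columns of $U$. We have $XX^T\succeq\lambda_jU_jU_j^T$, and the Gram matrix of $[U_j,\,JU_j]$ is at least $(1-\|U_j^TJU_j\|)I$. By Proposition 2(i), $c_j\ge(1-o(1))\lambda_j$ uniformly for $j\le Mk$, for every fixed $M$. Together with (1), this gives $e_{\rm c}(k)\sim e_{\rm POD}(k)$ in both cases.

For (i), combine $e_{\rm s}(k)\ge e_{\rm POD}(2k)$ with Proposition 3 for $m=\lceil\sqrt k\rceil$, $r=2k-2m$ and $\eta=1/k$.

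For (ii), rescale to $\lambda_j=(j/k)^{-\beta}$. Then Proposition 8 applies, $e_{\rm c}(k)\sim k/(\beta-1)$, and
$$
\frac{Nd(\tau)}k\to\int_0^\infty\frac{ds}{1+\tau s^\beta}=\frac{\tau^{-1/\beta}}{\operatorname{sinc}(1/\beta)}.
$$
The functions in (19) thus tend to $f(z)=z^{-\theta}$ and $g(z)=2z^{(1-\theta)/2}$. Inverting these Stieltjes transforms and using (17) gives, for every $x>0$,
$$
\frac{\mathcal N((\gamma x,\infty))}{nd_1}\to\operatorname{sinc}(\theta)\,x^{-\theta},\qquad\frac{\mathcal E([0,\gamma x])}{nd_1}\to2\operatorname{sinc}\Big(\frac{1-\theta}2\Big)x^{(1-\theta)/2}.
$$
If $x^\theta>\operatorname{sinc}(\theta)/(2\operatorname{sinc}(1/\beta))$, then fewer than $k$ pairs lie above $\gamma x$ with probability tending to one. In that case, $e_{\rm s}(k)\le\mathcal E([0,\gamma x])$. We let $x^\theta$ decrease to this bound and use $(1-\theta)/(2\theta)=\beta-1$. $\square$

## 6 Summary and conclusions

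We compared the SVD-like basis with the best orthonormal symplectic basis for snapshot matrices with prescribed singular values. For unfavourable singular vectors, it can be arbitrarily worse. For Haar distributed left singular vectors and large basis size, it is at least as good with high probability, up to arbitrarily small relative losses in size and error. This holds uniformly over all dimensions and singular values. For $k\ll n$, the gain is a doubled exponent under exponential decay, and the error ratio is asymptotically at most $27/32$ for $\lambda_j=j^{-2}$.

These results concern the projection error on the training data. The random orientation is a reference model, and we do not claim that the snapshots of a given Hamiltonian system follow it. The constant $k_0$ comes from a compactness argument. An explicit bound for it remains open.
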